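# The approximation threshold of D-optimal partitioning: how much can optimization gain over randomization?

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal partitioning divides covariate vectors in $\mathbb R^d$ between treatment and control so as to maximize the sum of the log-determinants of the two information matrices. Wang, Xie & Ryzhov proved that no constant additive error is achievable in polynomial time unless $P=NP$. We determine the achievable error when all leverage scores are at most $L$. As $L\to0$, it is
$$Ld\left(1-\frac{1+o(1)}{2\log(1/L)}\right).$$
A deterministic algorithm attains this error, and doing better is NP-hard even when a perfectly balanced partition exists. For $L=d^{-\gamma}$ with any $0<\gamma<1$, independent coin flips have asymptotically the best worst-case error of any efficient method. Without a leverage bound, error $d/48$ is NP-hard, while a randomized algorithm achieves $d\log4+\varepsilon$.

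## 1 Introduction

An experimenter who wants to learn how a treatment effect varies across individuals needs the treatment and control groups to carry similar information about every combination of covariates. Random assignment achieves this approximately. When covariates are known in advance, a carefully chosen assignment may achieve it exactly. The practical value of such an assignment depends on whether it can be found.

Wang et al. (2026) formalized this task as *D-optimal partitioning*. Their main theorem says that, unless $P=NP$, no polynomial-time algorithm comes within a fixed additive constant of the optimum. However, the objective is a sum over $d$ eigen-directions, so any error of order $o(d)$ still corresponds to a relative D-efficiency tending to one. Their hard instances also have leverage scores near $\frac12$, whereas each individual in a large experiment usually has small leverage. They point to leverage assumptions as a possible source of guarantees.

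We locate the boundary between tractable and intractable errors under such an assumption. With leverage scores at most $L$, the expected squared imbalance of a random assignment is at most $Ld$. We show that, in the worst case, an efficient algorithm can save a fraction of about $1/(2\log(1/L))$ of this amount, and no more.

Our contributions are as follows. 1) We prove hardness and algorithmic bounds that agree in both their first- and second-order terms as $L\to0$. 2) We show that coin flipping is asymptotically optimal among efficient methods for $L=d^{-\gamma}$, throughout the range $0<\gamma<1$. 3) For unrestricted leverage, we place the threshold between $d/48$ and $d\log4$; the exact constant in this last case remains open. All of our hardness results hold for data with entries in $\{0,\pm1\}$, even when the two information matrices can be made identical.

## 2 Literature review

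Optimized treatment assignment was studied by Bertsimas et al. (2015), Bhat et al. (2020) and Harshaw et al. (2024), mainly for scalar effects. The vector-valued problem considered here, and its expression as a matrix discrepancy problem, are due to Wang et al. (2026).

The closest hardness result is that of Spielman & Zhang (2022) for Weaver's problem, the operator-norm counterpart of ours; see also Akbas & Sra (2026). They do not discuss determinants. Still, their Lemma 5.4, together with the proof of their Lemma 5.6 summed over blocks, already implies hardness of error $cLd$ for D-optimal partitioning, where their estimates give a constant $c$ below $10^{-6}$. Thus, linear growth in $d$ is implicit in their work. We obtain the optimal constant, which is 1, and the next term. We borrow their idea of encoding set splitting by diagonal matrices and breaking these into rank-one pieces. Our decomposition is different, and loses only a factor arbitrarily close to one.

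On the algorithmic side, D-optimal partitioning is determinant maximization in dimension $2d$ under a partition matroid. Sun & Vondrák (2026) therefore give error $O(d)$, and Laddha (2026) gives $4d+\varepsilon$. These bounds do not decrease with $L$. Our bound of $d\log4+\varepsilon$ follows Laddha in combining conditional expectations with the counting algorithm of Chen & Liu (2026). For small $L$, we use the algorithmic version, due to Ezeunala & Jiang (2026), of the theorem of Marcus et al. (2015); see also Kathuria (2026). Applied directly, it gives error about $169Ld$. We use it only to assign a small part of the data, selected by repeated halving as in Nitzan et al. (2016).

The logarithmic term has the same origin as the gain over a random cut in MAX-CUT, studied by Charikar & Wirth (2004), Khot & O'Donnell (2009) and O'Donnell & Wu (2008). From these papers we take the truncated rounding of a semidefinite program, and the principle that a bounded, nearly linear function with small coefficients has small variance. Their sharp lower bounds start from Unique Games, which does not provide exact balance. We start instead from smooth label cover, and adapt the decoding arguments of Guruswami et al. (2016) and Briët et al. (2017).

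## 3 Model and approximation threshold

Section 3.1 writes the objective as a loss relative to perfect balance. Section 3.2 states the main results. All proofs are in the Appendix.

### 3.1 Formulation

Let $X\in\mathbb Q^{n\times d}$ have full column rank and rows $x_i^\top$. The unconstrained D-optimal partitioning problem maximizes
$$f(S)=\log\det\Big(\sum_{i\in S}x_ix_i^\top\Big)+\log\det\Big(\sum_{i\notin S}x_ix_i^\top\Big)$$
over $S\subseteq\{1,\dots,n\}$. Logarithms are natural, and $\log0=-\infty$.

Put $u_i=(X^\top X)^{-1/2}x_i$, so that $\sum_iu_iu_i^\top=I$. The numbers $K_{ij}=u_i^\top u_j$ form a rational projection matrix $K$, and $\ell_i=K_{ii}$ is the $i$th *leverage score*. We have $\sum_jK_{ij}^2=\ell_i$ and $\sum_i\ell_i=d$. For $z\in\mathbb R^n$, let $M(z)=\sum_iz_iu_iu_i^\top$. Its operator and Frobenius norms satisfy
$$\|M(z)\|\le\|z\|_\infty,\qquad \|M(z)\|_F^2=\sum_{i,j}K_{ij}^2z_iz_j\le\sum_i\ell_iz_i^2.\tag{1}$$

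If $Z\in\{\pm1\}^n$ equals $1$ exactly on $S$, then
$$f(S)=2\log\det\big(\tfrac12X^\top X\big)-\Delta(Z),\qquad \Delta(Z)=-\log\det\big(I-M(Z)^2\big).$$
Let $\Delta^*=\min_Z\Delta(Z)$. An assignment has *additive error* at most $\alpha$ if $\Delta(Z)\le\Delta^*+\alpha$. The loss $\Delta(Z)$ vanishes exactly when the two information matrices are equal. Jensen's inequality, applied to the eigenvalues, gives
$$\Delta(Z)\ge-d\log\big(1-\|M(Z)\|_F^2/d\big)\ge\|M(Z)\|_F^2.\tag{2}$$

### 3.2 Main results

If it is NP-hard to distinguish $\Delta^*=0$ from $\Delta^*>\alpha$, then additive error $\alpha$ cannot be achieved in polynomial time unless $P=NP$. We state our lower bounds in this form.

**Theorem 3.1.** *There are absolute constants $L_0,C>0$ with the following property. Fix a rational $L\in(0,L_0]$, and put*
$$\Lambda=\log\frac1L,\qquad \alpha_\pm(L)=L\left(1-\frac1{2\Lambda}\pm\frac{C}{\Lambda^{3/2}}\right).$$
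*For instances whose leverage scores are at most $L$:*

*i) It is NP-hard to distinguish $\Delta^*=0$ from $\Delta^*>\alpha_-(L)\,d$.*

*ii) A deterministic polynomial-time algorithm finds $Z$ with $\Delta(Z)\le\Delta^*+\alpha_+(L)\,d$.*

The next result lets the leverage decrease with the dimension.

**Theorem 3.2.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$. For instances whose leverage scores are at most $d^{-\gamma}$:*

*i) It is NP-hard to distinguish $\Delta^*=0$ from $\Delta^*>(1-\varepsilon)d^{1-\gamma}$.*

*ii) A uniformly random $Z$ satisfies $\Delta(Z)\le(1+\varepsilon)d^{1-\gamma}$ with probability tending to one as $d\to\infty$, uniformly over instances.*

Thus, in this regime, no efficient method improves by a constant factor on the worst-case error of a method that ignores the covariates. Finally, we remove the leverage assumption.

**Theorem 3.3.** *For arbitrary instances:*

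*i) It is NP-hard to distinguish $\Delta^*=0$ from $\Delta^*>d/48$.*

*ii) For any $\varepsilon>0$, a randomized algorithm running in time polynomial in the input length and $1/\varepsilon$ achieves additive error $d\log4+\varepsilon$ with probability at least $\frac34$.*

## 4 Construction of hard instances

The lower bounds pass through a scalar balancing problem. Section 4.1 converts that problem into D-optimal partitioning, and Section 4.2 gives its hardness.

### 4.1 From set systems to covariates

**Definition 4.1.** *A $k$-system is a list of tuples $c=(c_1,\dots,c_k)$ of variables, with repetitions allowed both among and within tuples. It is balanced if some assignment of signs to the variables sums to zero on every tuple. For an assignment $\phi$ with values in $[-1,1]$, let $\bar\phi(c)=\frac1k\sum_i\phi(c_i)$ and*
$$J_L(\phi)=\mathbb E_c\,\bar\phi(c)^2+L\,\mathbb E_{c,i}\big(1-\phi(c_i)^2\big),$$
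*where the tuple $c$ and position $i$ are uniform.*

Each variable will become a group of individuals, and $\phi$ records the average treatment sign of each group. The second term of $J_L$ is the price of splitting groups. In particular, $\phi\equiv0$ costs $L$.

**Proposition 4.1.** *Fix $k\ge2$ and $\eta\in(0,1)$. Given a $k$-system with $m$ tuples and a rational $L\in(0,1/k]$, one can construct $X\in\{0,\pm1\}^{n\times d}$, in time polynomial in the input length and $1/L$, such that:*

*i) All leverage scores are at most $L$, and $d\le P(m)/L$ for a polynomial $P$ depending only on $k$ and $\eta$.*

*ii) If the system is balanced, then $\Delta^*=0$.*

*iii) Every $Z\in\{\pm1\}^n$ satisfies $\|M(Z)\|_F^2\ge(1-\eta)\,d\,\min_\phi J_L(\phi)$.*

In the proof, individuals are indexed by points of a finite plane, and their covariates are characters whose frequencies lie on lines through the origin. Sums of frequencies from two different lines cover the plane almost evenly. Hence any variation in the signs appears, at nearly its full size, in the off-diagonal entries of $M(Z)$.

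### 4.2 Hardness of the scalar problem

For $\sigma>0$, define
$$L_\sigma=\exp\Big(-\frac1{2\sigma^2}-\frac{15}\sigma\Big).$$

**Proposition 4.2.** *For every sufficiently small fixed $\sigma>0$, there is an integer $2\le k\le1/L_\sigma$ such that it is NP-hard to distinguish balanced $k$-systems from those satisfying*
$$\min_\phi J_L(\phi)\ge L\,(1-\sigma^2-3\sigma^3)\qquad\text{for all }0<L\le L_\sigma.$$

The variables are points of Boolean cubes, one cube for each vertex of a label cover instance. One family of tuples forces a cheap assignment to be nearly linear on each cube. A second family turns large linear coefficients into a good labeling. If no good labeling exists, the linear parts have Gaussian-like tails. Staying close to $[-1,1]$ then limits their variance to about $1/(2\log(1/L))$.

## 5 Rounding algorithm

Throughout this section, all leverage scores are at most $L\le L_0$, and $s$ is an even integer with $\sqrt{2\Lambda}\le s\le\sqrt{2\Lambda}+3$. Constants in $O(\cdot)$ are absolute. Algorithm 1 is described with random choices, which the proofs remove by conditional expectations.

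**Algorithm 1** (partitioning with small leverage scores).

**Step 1:** Approximately minimize $\sum_{i,j}K_{ij}^2\,y_i^\top y_j$ over unit vectors $y_1,\dots,y_n\in\mathbb R^n$. This is a semidefinite program.

**Step 2:** Draw $g\in\{\pm1\}^n$ uniformly and set $\xi_i=\frac1s(1-\frac2s)\,g^\top y_i$. Let $z_i$ be the point of $[-1+\frac1s,1-\frac1s]$ nearest to $\xi_i$.

**Step 3:** Draw independent signs $Z_i'$ with means $z_i$.

**Step 4:** Find disjoint sets $R_+,R_-$ with $LI\preceq\sum_{i\in R_\pm}u_iu_i^\top\preceq O(L)I$. Return the assignment $Z$ that equals $1$ on $R_+$, $-1$ on $R_-$, and $Z'$ elsewhere.

Steps 1–3 control the Frobenius norm of the imbalance. This alone is insufficient, because a single eigenvalue equal to $\pm1$ makes the loss infinite. Step 4 guarantees each group some information in every direction, at negligible cost.

**Proposition 5.1.** *One can compute, in deterministic polynomial time, a rational $z$ with $\|z\|_\infty\le1-1/s$ and*
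$$\sum_i\ell_i^2(1-z_i^2)+18s\|M(z)\|_F^2\le\Delta^*+Ld\big(1-s^{-2}+O(s^{-3})\big).\tag{3}$$

**Proposition 5.2.** *Given a rational $z$ with $\|z\|_\infty\le1-1/s$, one can compute, in deterministic polynomial time, $Z\in\{\pm1\}^n$ with*
$$\Delta(Z)\le\sum_i\ell_i^2(1-z_i^2)+18s\|M(z)\|_F^2+O(L^{3/2}d).$$

## 6 Conclusion

For small leverage scores, we have identified the best polynomial-time guarantee for D-optimal partitioning to second order. The result concerns the worst case, so it is compatible with the good performance of column generation reported by Wang et al. (2026). It does show that small leverage, even together with the existence of a perfect partition, cannot explain large gains over randomization. Identifying properties of the data that do explain them is a natural next step, as is closing the gap in Theorem 3.3.

## 7 Appendix: proofs

We first deduce the theorems from the propositions. We then prove the propositions and two technical lemmas.

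### 7.1 Proof of Theorem 3.1

For (i), set $1/\sigma=\sqrt{2\Lambda+225}-15$. Then $L_\sigma=L$ and $\sigma^2=\frac1{2\Lambda}+O(\Lambda^{-3/2})$. Apply Proposition 4.1, with $\eta=\sigma^3$, to the systems of Proposition 4.2. Balanced systems give $\Delta^*=0$. By (2), the others give $\Delta^*\ge Ld(1-\sigma^2-4\sigma^3)$, which exceeds $\alpha_-(L)d$ for a suitable $C$.

For (ii), combine Propositions 5.1 and 5.2, using $s^{-2}=\frac1{2\Lambda}+O(\Lambda^{-3/2})$ and $\sqrt L=O(\Lambda^{-3/2})$. ∎

### 7.2 Proof of Theorem 3.2

For (i), fix small $\sigma,\eta>0$ with $(1-\eta)^2(1-\sigma^2-3\sigma^3)>1-\varepsilon$. Given a system from Proposition 4.2 with $m$ tuples, choose a polynomially bounded integer
$$N\ge\max\big\{1/L_\sigma,\ (P(m)/\eta)^{\gamma/(1-\gamma)}\big\}.$$
Proposition 4.1 with $L=1/N$ gives an instance of dimension $d_0\le P(m)N\le\eta N^{1/\gamma}$. Take the block-diagonal sum of $\lfloor N^{1/\gamma}/d_0\rfloor$ copies. Its dimension satisfies $(1-\eta)N^{1/\gamma}\le d\le N^{1/\gamma}$, so
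$$(1-\eta)d^{-\gamma}\le1/N\le d^{-\gamma}.$$
Leverage scores are unchanged, and losses add over the copies. In the balanced case, $\Delta^*=0$. In the other case,
$$\Delta^*\ge(1-\eta)(1-\sigma^2-3\sigma^3)\,d/N>(1-\varepsilon)d^{1-\gamma}.$$

For (ii), put $L=d^{-\gamma}$. By (1), $\|M(Z)\|_F^2$ has mean $\sum_i\ell_i^2\le Ld$ and variance $2\sum_{i\ne j}K_{ij}^4\le2L^2d$. By Chebyshev's inequality, it is at most $(1+\varepsilon/2)Ld$ with probability tending to one. Since $\sum_i(u_iu_i^\top)^2\preceq LI$, the matrix Rademacher inequality (Tropp, 2012) gives
$$\Pr(\|M(Z)\|\ge\tau)\le2d\,e^{-\tau^2/(2L)}\to0$$
for each fixed $\tau>0$. The result follows from $\Delta(Z)\le\|M(Z)\|_F^2/(1-\|M(Z)\|^2)$. ∎

### 7.3 Proof of Theorem 3.3

For (i), we use the following result of Guruswami (2004), restated as Theorem 3.1 in Spielman & Zhang (2022). For each $\delta>0$, among 4-systems whose tuples have four distinct variables, it is NP-hard to distinguish balanced systems from those in which every sign assignment has a nonzero sum on at least a $\frac1{12}-\delta$ fraction of the tuples.

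Given $\phi$, let $\phi'$ consist of independent signs with means $\phi$. Since the variables in a tuple are distinct,
$$J_{1/4}(\phi)=\mathbb E_{\phi'}\mathbb E_c\,\overline{\phi'}(c)^2.$$
A nonzero average of four signs has square at least $\frac14$. In the second case, therefore, $\min J_{1/4}\ge\frac1{48}-\frac\delta4$. Apply Proposition 4.1 with $L=\frac14$, followed by the first inequality in (2). Because $-\log(1-\frac1{48})>\frac1{48}$, sufficiently small $\delta$ and $\eta$ give the claim.

For (ii), assume $n\ge2d$, since otherwise every partition has value $-\infty$. Let $H(p)=\mathbb E\,e^{f(S)}$, where each $i$ enters $S$ independently with probability $p_i$. By the Cauchy–Binet formula,
$$H(p)=\sum_{A,B}\det(X_A)^2\det(X_B)^2\prod_{i\in A}p_i\prod_{i\in B}(1-p_i),$$
where $(A,B)$ ranges over ordered pairs of disjoint $d$-sets of rows. Each $e^{f(S)}$ is a subsum of $\sum_{A,B}\det(X_A)^2\det(X_B)^2$. Hence
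$$H(\tfrac12,\dots,\tfrac12)\ge4^{-d}\max_Se^{f(S)}.$$

Chen & Liu (2026, Corollary C.13) give a fully polynomial randomized approximation scheme for the mixed discriminant of rational positive semidefinite $n\times n$ matrices $A_1,\dots,A_n$. Up to normalization, this is the coefficient of $t_1\cdots t_n$ in $\det(\sum_it_iA_i)$. For
$$A_i=p_ix_ix_i^\top\oplus(1-p_i)x_ix_i^\top\oplus I_{n-2d},$$
Cauchy–Binet shows that this coefficient is $(n-2d)!\,H(p)$.

Start from $p\equiv\frac12$. For each $i$ in turn, estimate $H$ at $p_i=0$ and at $p_i=1$ within a factor $e^{\pm\varepsilon/(2n)}$, each with failure probability at most $1/(8n)$, and keep the choice with the larger estimate. Since $H$ is affine in $p_i$, each step loses at most a factor $e^{\varepsilon/n}$ when the estimates are accurate. The final $p$ is the indicator of the required set. ∎

### 7.4 Proof of Proposition 4.1

It suffices to treat rational $\eta<\frac1{10}$ and prove (iii) with $1-6\eta$ in place of $1-\eta$.

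*Copies and blocks.* Let $h=\lceil k/\eta\rceil+1$, and let $o_v\ge1$ be the number of occurrences of variable $v$. The *copies* of $v$ are the triples $(v,o,a)$ with $1\le o\le o_v$ and $1\le a\le h$. There are $kmh$ copies in all. A *lift* of a tuple $c$ is a sequence $(w_1,\dots,w_k)$ in which $w_i$ is a copy of $c_i$ and the last coordinates are distinct. The number $D_c$ of lifts of $c$ is at most $D=(kmh)^k$.

Let $q$ be the least power of two with $Lkq\ge D/\eta+1$, and let $r=\lfloor Lkq\rfloor$. Since $Lk\le1$,
$$D/\eta\le r\le q,\qquad(1-\eta)Lkq\le r\le Lkq\le2(D/\eta+1).$$
List each lift of each tuple $c$ exactly $\lfloor hr/D_c\rfloor$ times, and call the members of this list *blocks*. Each tuple produces between $(1-\eta)hr$ and $hr$ blocks.

In a uniform lift of $c$, the entry $w_i$ is uniform over the $o_{c_i}h$ copies of $c_i$. Summing over occurrences, the number $r_w$ of blocks containing a copy $w$ satisfies
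$$(1-\eta)r\le r_w\le r.$$
For $i\ne j$, any given value of $(w_i,w_j)$ has probability at most $1/(o_{c_i}o_{c_j}h(h-1))$. Summing over pairs of occurrences, two distinct copies lie together in at most $r/(h-1)$ blocks. Consequently, if $w$ belongs to a block $e$, at most $\eta r$ blocks contain both $w$ and another member of $e$. This count includes $e$ itself.

*The matrix.* For each $w$, give the blocks $e\ni w$ distinct slopes $\tau_{w,e}\in\mathbb F_q$, which is possible because $r_w\le q$. For $t\in\mathbb F_q\setminus\{0\}$, put $\xi(w,e,t)=(t,t\tau_{w,e})\in\mathbb F_q^2$. For fixed $w$, these points are all distinct. Identify the additive group $\mathbb F_q^2$ with a binary vector space, and let $\chi_\xi(x)=(-1)^{\langle\xi,x\rangle}$ be its characters.

The rows of $X$ are indexed by pairs $(w,x)$ with $x\in\mathbb F_q^2$, and the columns by pairs $(e,t)$. The entry is $\chi_{\xi(w,e,t)}(x)$ if $w\in e$, and zero otherwise. Thus $n=kmhq^2$ and $d\le(q-1)mhr$, which gives the size and time bounds.

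For a signing $Z$, let $\hat Z_w(\xi)=q^{-2}\sum_xZ_{w,x}\chi_\xi(x)$. Then
$$\big(X^\top\operatorname{diag}(Z)X\big)_{(e,t),(e',t')}=q^2\sum_{w\in e\cap e'}\hat Z_w\big(\xi(w,e,t)+\xi(w,e',t')\big).\tag{4}$$
If $Z_{w,x}=Z_w$ does not depend on $x$, this matrix is diagonal, with entries $q^2\sum_{w\in e}Z_w$. In particular, $X^\top X=kq^2I$, and $M(Z)$ is the matrix (4) divided by $kq^2$. The leverage scores are $r_w(q-1)/(kq^2)\le L$, proving (i). Giving each row the sign of its variable in a balancing assignment proves (ii).

*Diagonal entries.* Fix any $Z$ and put $F(w)=\hat Z_w(0)$. Let $\phi(v)$ and $\nu_v$ be the mean and variance of $F$ over the copies of $v$. Let $G(w)=F(w)-\phi(v)$ for a copy $w$ of $v$, and let $G_v(a)$ be the average of $G(v,o,a)$ over $o$. Then $\sum_aG_v(a)=0$ and $\frac1h\sum_aG_v(a)^2\le\nu_v$. For a uniform lift of $c$ and $i\neq j$, it follows that
$$\mathbb E\,G(w_i)G(w_j)=-\frac{\sum_aG_{c_i}(a)G_{c_j}(a)}{h(h-1)}\ge-\frac{\nu_{c_i}+\nu_{c_j}}{2(h-1)}.$$
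Since $(k-1)/(h-1)\le\eta$, we obtain
$$\mathbb E\Big(\frac1k\sum_iF(w_i)\Big)^2\ge\bar\phi(c)^2+\frac{1-\eta}{k^2}\sum_i\nu_{c_i}.$$
The diagonal entry of $M(Z)$ at $(e,t)$ is $\frac1k\sum_{w\in e}F(w)$, and each tuple accounts for at least $(1-\eta)d/m$ columns. Using $1/k\ge L$, the squared diagonal entries sum to at least
$$(1-2\eta)\,d\,\big(\mathbb E_c\bar\phi(c)^2+L\,\mathbb E_{c,i}\nu_{c_i}\big).\tag{5}$$

*Off-diagonal entries.* Suppose $e\cap e'=\{w\}$. As $t,t'$ vary, the argument of $\hat Z_w$ in (4) visits each point of $\mathbb F_q^2$ exactly once, apart from the points on the two lines through the origin with slopes $\tau_{w,e}$ and $\tau_{w,e'}$.

Fix $w$ and $\xi\ne0$. At most one block containing $w$ has $\xi$ on its line. Thus the number of ordered pairs $(e,e')$ with $e\cap e'=\{w\}$ that visit $\xi$ is at least
$$(r_w-1)(r_w-1-\eta r)\ge(1-5\eta)r^2,$$
where we used $\eta r\ge1$. By Parseval's identity, $\sum_{\xi\ne0}\hat Z_w(\xi)^2=1-F(w)^2$. The squared off-diagonal entries therefore sum to at least
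$$(1-5\eta)\frac{r^2}{k^2}\,kmh\;\mathbb E_w\big(1-F(w)^2\big)\ge(1-6\eta)\,Ld\;\mathbb E_w\big(1-F(w)^2\big).\tag{6}$$
Finally, $\mathbb E_wF(w)^2=\mathbb E_{c,i}\big(\phi(c_i)^2+\nu_{c_i}\big)$. Adding (5) and (6) gives $\|M(Z)\|_F^2\ge(1-6\eta)\,d\,J_L(\phi)$. ∎

### 7.5 Proof of Proposition 4.2

A label cover instance consists of a regular graph $(V,E)$, alphabets $\Sigma,\Gamma$, and a map $\pi_{e,v}:\Sigma\to\Gamma$ for each edge $e$ and endpoint $v$. A labeling $A:V\to\Sigma$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(A(v))=\pi_{e,w}(A(w))$.

We use the smooth label cover theorem of Guruswami et al. (2016). There is $c_0>0$ such that, for all fixed integers $Q,R\ge1$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $2^{-c_0R}$ fraction can. This holds for instances with the following properties:

- The alphabet sizes depend only on $Q$ and $R$.
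- Every fiber of every $\pi_{e,v}$ has at most $t=4^R$ elements.
- For each $v$ and distinct $a,a'\in\Sigma$, at most a $1/Q$ fraction of the edges $e\ni v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.

We also need a version of Kolmogorov's lower tail bound, proved in Section 7.8.

**Lemma 7.1.** *Let $0<\sigma\le\frac1{10}$, $\|b\|_2\ge\sigma$ and $\|b\|_\infty\le\sigma^3$. For a uniform sign vector $x$,*
$$\mathbb E\,(b^\top x-1)_+^2\ge e^{1/\sigma}L_\sigma.$$

Put $\beta=\sigma^3$. Take the least $R$ with $2^{-c_0R}<\beta^5/512$, and set $Q=\lceil1024t^4/\beta^5\rceil$ and $k=4t$. Since $t=\sigma^{-O(1)}$, all sufficiently small $\sigma$ satisfy
$$L_\sigma\le\frac{\beta^3}{5120\,t^2}\le\frac1k,\qquad9L_\sigma\le9e^{-1/\sigma}\le\beta.\tag{7}$$

*Construction.* The variables are the pairs $(v,x)\in V\times\{\pm1\}^\Sigma$. A random tuple is drawn by one of two tests, each used with probability $\frac12$.

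- **Vertex test.** Choose $v$ uniformly. Independently for each $a\in\Sigma$, let $(x_a^1,\dots,x_a^4)$ be a uniform arrangement of two $1$s and two $-1$s. The tuple lists each of the four variables $(v,x^i)$ exactly $t$ times.

- **Edge test.** Choose a uniform edge $e=\{v,w\}$ with a uniform ordering of its endpoints. Choose independent uniform $g\in\{\pm1\}^\Gamma$ and $x,y\in\{\pm1\}^\Sigma$. The labels within each fiber of $\pi_{e,v}$ are given distinct numbers from $\{1,\dots,t\}$, fixed in advance. For $1\le j\le t$, let
$$x_a^{j,\pm}=\begin{cases}g_{\pi_{e,v}(a)}&\text{if $a$ has number $j$,}\\ \pm x_a&\text{otherwise.}\end{cases}$$
Define $y^{j,\pm}$ in the same way from $\pi_{e,w}$, $-g$ and $y$. The tuple lists the $4t$ variables $(v,x^{j,\pm})$ and $(w,y^{j,\pm})$.

Listing all outcomes with suitable multiplicities gives a $k$-system of polynomial size. Labels with the same number have distinct projections, so each $x^{j,\pm}$ and $y^{j,\pm}$ is uniform. By regularity, every entry of either test is uniform over the variables. Moreover,
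$$\sum_{j,\pm}x_a^{j,\pm}=2g_{\pi_{e,v}(a)},\qquad\sum_{j,\pm}y_a^{j,\pm}=-2g_{\pi_{e,w}(a)}.\tag{8}$$

*Case 1: a labeling $A$ satisfies all edges.* Set $\phi(v,x)=x_{A(v)}$. Vertex tuples sum to zero by construction, and edge tuples do so by (8). The system is balanced.

*Case 2: no labeling satisfies more than a $2^{-c_0R}$ fraction.* Fix $L\le L_\sigma$ and $\phi$. We may assume $J_L(\phi)\le L$, so that $\mathbb E\,\bar\phi(c)^2\le2L$ under each test. It suffices to prove $\mathbb E\,\phi^2\le\sigma^2+3\beta$.

Write $\phi(v,x)=b_v^\top x+\rho_v(x)$, where $b_v^\top x$ is the degree-one part of the Fourier expansion. Note that $\|b_v\|_2\le1$. In the vertex test, two different strings have correlation $-\frac13$ in each coordinate. Given $v$, the expectation of $\bar\phi(c)^2$ is thus
$$\sum_{T\subseteq\Sigma}\hat\phi_v(T)^2\Big(\frac14+\frac34\big(-\tfrac13\big)^{|T|}\Big).$$
The multiplier is zero for $|T|=1$ and at least $\frac29$ otherwise. Hence
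$$\mathbb E_{v,x}\,\rho_v(x)^2\le9L.\tag{9}$$

Let $B_{e,v}\in\mathbb R^\Gamma$ be obtained by summing $b_v$ over the fibers of $\pi_{e,v}$. By (8), the linear parts contribute $g^\top(B_{e,v}-B_{e,w})/(2t)$ to $\bar\phi(c)$ in the edge test. By (9) and Jensen's inequality, the remaining contribution has second moment at most $9L$. The triangle inequality gives
$$\mathbb E_e\|B_{e,v}-B_{e,w}\|_2^2\le4t^2(\sqrt2+3)^2L\le80t^2L.\tag{10}$$

Let $S_v=\{a:|b_{v,a}|\ge\beta/(4t)\}$, so that $|S_v|\le16t^2/\beta^2$. Call $e=\{v,w\}$ *good* if $\|B_{e,v}-B_{e,w}\|_2\le\beta/4$ and its two projections are injective on $S_v$ and $S_w$, respectively. By (7), (10) and Markov's inequality, the first condition fails on at most a $\beta/4$ fraction of edges. By smoothness and regularity, the second fails on at most a $(16t^2/\beta^2)^2/Q\le\beta/4$ fraction.

Call $v$ *heavy* if $|b_{v,a}|\ge\beta$ for some $a$. Consider such $v,a$ and a good edge $e=\{v,w\}$. At either endpoint, each fiber contains at most one coefficient of size at least $\beta/(4t)$, and the smaller ones total at most $\beta/4$ in absolute value. At coordinate $\pi_{e,v}(a)$, therefore, $B_{e,v}$ has size at least $3\beta/4$ and $B_{e,w}$ has size at least $\beta/2$. So some $a'$ with $\pi_{e,w}(a')=\pi_{e,v}(a)$ has $|b_{w,a'}|\ge\beta/4$.

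Label each vertex $v$ independently and uniformly from $\{a:|b_{v,a}|\ge\beta/4\}$, or arbitrarily if this set is empty. These sets have at most $16/\beta^2$ elements. If more than a $\beta$ fraction of vertices were heavy, at least a $\beta/2$ fraction of edges would be good and have a heavy endpoint. The expected fraction of satisfied edges would then be at least $\beta^5/512$, a contradiction. So at most a $\beta$ fraction of vertices are heavy.

Finally, suppose that $v$ is not heavy and $\|b_v\|_2\ge\sigma$. Since $\phi\le1$, we have $|\rho_v(x)|\ge(b_v^\top x-1)_+$. Lemma 7.1 gives $\mathbb E_x\rho_v(x)^2\ge e^{1/\sigma}L$. By (9) and (7), such vertices form at most a $\beta$ fraction. Altogether, $\|b_v\|_2<\sigma$ outside a $2\beta$ fraction of vertices, and
$$\mathbb E\,\phi^2=\mathbb E_v\|b_v\|_2^2+\mathbb E_{v,x}\rho_v(x)^2\le\sigma^2+2\beta+9L\le\sigma^2+3\beta.\qquad∎$$

### 7.6 Proof of Proposition 5.1

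By (1) and (2), the semidefinite program in Step 1 has value at most $\Delta^*$. Solving and factoring it to sufficient precision gives, in polynomial time, rational vectors with
$$1-L\le\|y_i\|_2^2\le1,\qquad\sum_{i,j}K_{ij}^2\,y_i^\top y_j\le\Delta^*+L^2d.$$
Put $\sigma=\frac1s(1-\frac2s)$ and $p=s^2/2\ge\Lambda$. With $\xi$ and $z$ as in Step 2, define
$$\omega_i=\Big(\frac{\xi_i}{1-1/s}\Big)^{2p}.$$
Considering separately whether or not $\xi_i$ is truncated, we see that
$$(\xi_i-z_i)^2\le\xi_i^2-z_i^2\le\omega_i.\tag{11}$$
Khintchine's inequality gives $\mathbb E(g^\top y_i)^{2p}\le(2p-1)!!\le2(2p/e)^p$. Since $(1-2/s)/(1-1/s)\le e^{-1/s}$, it follows that
$$\mathbb E\,\omega_i\le2e^{-p}e^{-s}\le2Le^{-s}.$$

By (1), (11) and $\ell_i\le L$, the left side of (3) is at most
$$U(g)=L\sum_i\ell_i(1-\xi_i^2+\omega_i)+36s\Big(\|M(\xi)\|_F^2+\sum_i\ell_i\omega_i\Big).$$
Taking expectations,
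$$\mathbb E\,U\le Ld\big(1-\sigma^2(1-L)+2Le^{-s}+72se^{-s}\big)+36s\sigma^2(\Delta^*+L^2d).$$
For small $L_0$, we have $36s\sigma^2\le1$. Since $\sigma^2=s^{-2}+O(s^{-3})$, the expectation is bounded by the right side of (3).

Fix the coordinates of $g$ one at a time without increasing the conditional expectation of $U$. This requires only expectations of quadratic polynomials, and moments of order at most $2p$ of sums of independent variables. The latter can be computed exactly in polynomial time by adding one summand at a time and using the binomial theorem. ∎

### 7.7 Proof of Proposition 5.2

The following lemma, proved in Section 7.9, compares the loss with its quadratic part.

**Lemma 7.2.** *Let $A,B$ be symmetric with $\|A\|\le1-1/s$ and $\|A+B\|\le1-L$. Then*
$$-\log\det\big(I-(A+B)^2\big)\le\|A+B\|_F^2+16s\|A\|_F^2+32\Lambda s^4\operatorname{tr}B^4.$$

*Step 3.* For independent signs $Z_i'$ with means $z_i$,
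$$\mathbb E\|M(Z')\|_F^2=\|M(z)\|_F^2+\sum_i\ell_i^2(1-z_i^2).$$
The variables $Z_i'-z_i$ are centered, with second moments at most 1 and fourth moments at most 4. Expanding the trace gives
$$\mathbb E\operatorname{tr}M(Z'-z)^4\le4\sum_i\ell_i^4+\sum_{i\ne j}\big(2\ell_i\ell_jK_{ij}^2+K_{ij}^4\big)\le4L^2\sum_{i,j}K_{ij}^2=4L^2d.$$
Let $\kappa=\lceil L^{-1/2}\rceil$ and $W(Z')=\|M(Z')\|_F^2+\kappa\operatorname{tr}M(Z'-z)^4$. This is a polynomial of degree four with rational coefficients. Conditional expectations therefore give a signing $Z'$ with
$$W(Z')\le\|M(z)\|_F^2+\sum_i\ell_i^2(1-z_i^2)+O(L^{3/2}d).\tag{12}$$

*Step 4.* Theorem 1.1 of Ezeunala & Jiang (2026) states that, for rational Hermitian matrices $H_i$ of rank at most one, signs $\epsilon_i$ with
$$\Big\|\sum_i\epsilon_iH_i\Big\|\le13\Big\|\sum_iH_i^2\Big\|^{1/2}$$
can be found in deterministic polynomial time. It applies to any subfamily of the $u_iu_i^\top$, because the columns of $K$ are rational and form an isometric image of the $u_i$.

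Start with $R_0=\{1,\dots,n\}$. Apply the theorem to $R_j$, and let $R_{j+1}$ be either sign class. Put $\delta_j=\|2^j\sum_{i\in R_j}u_iu_i^\top-I\|$, so that $\delta_0=0$. As long as $\delta_j\le\frac12$, either choice of class satisfies
$$\delta_{j+1}\le\delta_j+13\sqrt{2^jL(1+\delta_j)}\le\delta_j+16\sqrt{2^jL}.$$
Let $j^*\ge1$ be the largest integer with $2^{j^*}L\le1/6400$. By induction, $\delta_j\le39\sqrt{2^jL}<\frac12$ for all $j\le j^*$. The two classes $R_\pm$ of the last split thus satisfy
$$3200L\,I\preceq\sum_{i\in R_\pm}u_iu_i^\top\preceq19200L\,I.$$

*The final assignment.* For the resulting $Z$, we have $I\pm M(Z)\succeq2\sum_{i\in R_\pm}u_iu_i^\top$, so $\|M(Z)\|\le1-L$. Also, $\|M(Z-Z')\|=O(L)$. The triangle inequalities for the Frobenius and Schatten 4-norms give
$$\|M(Z)\|_F^2\le(1+\sqrt L)\|M(Z')\|_F^2+O(L^{3/2}d),$$
$$\operatorname{tr}M(Z-z)^4\le8\operatorname{tr}M(Z'-z)^4+O(L^4d).$$
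Apply Lemma 7.2 with $A=M(z)$ and $B=M(Z-z)$. For small $L_0$ we have $256\Lambda s^4\le\kappa$, so
$$\Delta(Z)\le(1+\sqrt L)\,W(Z')+16s\|M(z)\|_F^2+O(L^{3/2}d).$$
Substituting (12) and using $\sum_i\ell_i^2\le Ld$ completes the proof. ∎

### 7.8 Proof of Lemma 7.1

Scaling $b$ down cannot increase the expectation, so assume $\|b\|_2=\sigma$. Let $Y=b^\top x$ and $\theta=(1+4\sigma)/\sigma^2$. Then $\theta^2b_a^2\le2\sigma^2$ for every $a$.

Under the measure with density $e^{\theta Y}/\mathbb Ee^{\theta Y}$, the coordinates of $x$ remain independent. The variance of $Y$ is at most $\sigma^2$, and its mean is $\sum_ab_a\tanh(\theta b_a)$. Since $y-y^3/3\le\tanh y\le y$ for $y\ge0$, this mean lies in $[1+3\sigma,1+4\sigma]$. By Chebyshev's inequality, $Y\in[1+\sigma,1+6\sigma]$ has probability at least $\frac34$ under this measure.

From $\log\cosh y\ge y^2/2-y^4/12$, we also have
$$\log\mathbb Ee^{\theta Y}\ge\frac{(1+4\sigma)^2}{2\sigma^2}\Big(1-\frac{\sigma^2}3\Big)\ge\frac1{2\sigma^2}.$$
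Returning to the uniform measure,
$$\mathbb E(Y-1)_+^2\ge\frac34\sigma^2\exp\Big(\frac1{2\sigma^2}-\theta(1+6\sigma)\Big)=\frac34\sigma^2\exp\Big(-\frac1{2\sigma^2}-\frac{10}\sigma-24\Big).$$
For $\sigma\le\frac1{10}$, we have $\frac34\sigma^2e^{-24}\ge e^{-4/\sigma}$, which gives the claim. ∎

### 7.9 Proof of Lemma 7.2

The function $\psi(x)=-\log(1-x^2)-x^2$ is increasing on $[0,1)$ and satisfies $\psi(x)\le x^4/(2(1-x^2))$. Let $a_j,b_j,\mu_j$ be the singular values of $A$, $B$ and $A+B$, in decreasing order. Weyl's inequality gives $\mu_i\le a_j+b_j$ for $j=\lceil i/2\rceil$.

If $b_j\le1/(2s)$, then $a_j+b_j\le1-1/(2s)$, so
$$\psi(\mu_i)\le s(a_j+b_j)^4\le8s(a_j^2+b_j^4).$$
If $b_j>1/(2s)$, then $\mu_i\le1-L$ gives $\psi(\mu_i)\le\Lambda\le16\Lambda s^4b_j^4$.

In both cases, $\psi(\mu_i)\le8sa_j^2+16\Lambda s^4b_j^4$. Summing over $i$ uses each $j$ at most twice, which proves the lemma. ∎
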